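# Homotopy Zero Curves of Finite Length at Singular Solutions of Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the probability one homotopy that Billups applies to a smoothed reformulation $G(x)=0$ of a mixed complementarity problem on a bounded box. His theorem gives a zero curve of finite length when the Jacobian at the solution reached is nonsingular. For $G$ with locally Lipschitz Jacobian and almost every starting point, we prove finite length under any one of three weaker conditions at that solution: the corank $k$ of the Jacobian is at most one; a local error bound of order $m<2$ holds; or $G$ is $C^r$ and grows away from the solution with order $m<rk/(k-1)$. Examples show that all three limits are exact. We also give a method which, in exact arithmetic and with a known Lipschitz constant, almost surely follows the curve to any tolerance $\epsilon$. Its expected number of steps is $O(\log(1/\epsilon))$ if $G$ grows at least quadratically at each zero.

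**Keywords:** Complementarity problems, homotopy methods, singular solutions, arc length.

## 1 Introduction

This paper strengthens the convergence theory for the homotopy algorithm of Billups [7]. That algorithm approximates a mixed complementarity problem by a smooth system $G(x)=0$ and follows a zero curve of
$$\rho_a(\lambda,x):=\lambda G(x)+(1-\lambda)(x-a) \tag{1}$$
from $(0,a)$. For a $C^2$ problem on a bounded box and almost every $a$, the curve accumulates at a zero $\bar x$ of $G$. The main results [7, Theorems 3.1 and 3.3] carry two reservations. Finite length is asserted only when $\nabla G(\bar x)$ is nonsingular, and termination depends on the curve being tracked successfully.

The first reservation comes from the theory of Chow, Mallet-Paret and Yorke [9] and Watson [18]. Billups and Watson [8] extended that theory to nonsmooth equations, and Ahuja, Watson and Billups [1] considered other homotopy maps. We know of two ways to obtain finite length at a singular zero of a smooth map. One is to assume that $\nabla\rho_a(1,\bar x)$ has rank $n$ [19]. For almost every $a$ this covers any countable set of zeros of corank one, but it never holds at higher corank. The other is to assume analyticity, so that the curve is semianalytic [6]. Endgames for polynomial systems, such as [14], use the resulting series expansions.

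On the second reservation, Attias et al. [3] bound the cost of a predictor-corrector method after a random affine perturbation of the problem. For a fixed problem on the ball, perturbing it by $O(\epsilon)$ gives them time $(C/\epsilon)^{O(n)}$. Sun [17] first makes the problem analytic by smoothing, and obtains linear convergence, down to a prescribed precision if the solution is singular.

Here we leave $G$ and (1) unchanged and use only the randomness of $a$. Our main result replaces nonsingularity by any of the three conditions in the abstract. In particular, for $C^2$ maps quadratic growth at the solution suffices whatever the corank, and for $C^\infty$ maps any finite order of growth suffices. The idea is that the average length of the curve is controlled by the area of the graph of $G/\|G\|$. Finiteness of this area is preserved by changes of coordinates and by recombining the equations, although these operations destroy the form of (1).

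Several tools are borrowed. The map $G/\|G\|$ underlies Smale's global Newton method [16]. Estimating smooth maps through Taylor polynomials and Bézout's theorem is Yomdin's technique [20]. Averaging the cost of continuation by integral geometry goes back to work on polynomial systems, such as that of Shub and Smale [15].

Section 2 collects background material. Section 3 proves the finite length theorem and its sharpness. Section 4 treats curve tracking and exact solutions of the complementarity problem, and Section 5 concludes.

## 2 Background

Let $\mathbb B=\prod_{i=1}^n[l_i,u_i]$, $l_i<u_i$, be a bounded box, and let $F:\mathbb R^n\to\mathbb R^n$. The problem MCP$(F,\mathbb B)$ asks for a point $x\in\mathbb B$ at which
$$\operatorname{res}(x):=\|\operatorname{mid}(x-l,\,x-u,\,F(x))\|$$
vanishes, where mid is the componentwise median.

Norms are Euclidean, and $r\ge2$ is an integer. A map is $C^{r-1,1}$ if its derivatives of order $r-1$ are locally Lipschitz; every $C^r$ map qualifies. For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\Delta_j(M)$ be the sum of the absolute values of its $j\times j$ minors, with $\Delta_0=1$. Then $\sigma_1\cdots\sigma_j\le\Delta_j(M)$. The letters $c,C$ denote positive constants that may depend on $n$ and on the maps involved, and may change from line to line.

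### 2.1 MCP Reformulations

**Assumption 2.1** *The map $G:\mathbb R^n\to\mathbb R^n$ is $C^{1,1}$, and for some $R>0$ we have $x^\top G(x)\ge0$ whenever $\|x\|=R$.*

We write $D:=\{\|x\|<R\}$ and $S:=G^{-1}(0)$. The inequality in Assumption 2.1 is the conclusion of [7, Theorem 3.3], so our results apply wherever that conclusion holds. The implementation in [7] uses Kanzow's smoother [13], $\phi_\mu(s,t):=s+t-\sqrt{s^2+t^2+2\mu}$, and the map
$$(H_\mu)_i(x):=\phi_\mu\big(x_i-l_i,\,-\phi_\mu(u_i-x_i,-F_i(x))\big).$$

**Proposition 2.2** *Let $\mu>0$. If $F$ is $C^{1,1}$, then $H_\mu$ satisfies Assumption 2.1. Conversely, if $G$ is $C^r$ and $l<x-G(x)<u$ for all $x$, then $G=H_\mu$ for some $C^r$ map $F$.*

**Proof** In its second argument, $\phi_\mu(s,\cdot)$ has positive derivative and range $(-\infty,s)$. Hence, as a function of the value $F_i$, the quantity $(H_\mu)_i$ has positive derivative and range
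$$\big(\phi_\mu(x_i-l_i,x_i-u_i),\ x_i-l_i\big).$$
The left endpoint is at least $2x_i-\sqrt2|x_i|-C$. Thus $x_i(H_\mu)_i(x)\ge(2-\sqrt2)x_i^2-C|x_i|$, which gives the first claim. The range contains $(x_i-u_i,x_i-l_i)$, so the implicit function theorem gives the second. □

### 2.2 Homotopy Methods

The next proposition is the classical one [9, 18]. In place of Sard's theorem we use the theorem of Bates [4] that the critical values of a $C^{1,1}$ map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$ form a null set.

**Proposition 2.3** *Under Assumption 2.1, for almost every $a\in D$, the component $\gamma_a$ of $(0,a)$ in the zero set of $\rho_a$ in $[0,1)\times\mathbb R^n$ is an embedded $C^1$ half-line starting at $(0,a)$. Along it, $\nabla\rho_a$ has rank $n$, $x\in D$, and $\lambda\to1$. Its limit set is a nonempty subset of $\{1\}\times S$.*

**Proof** The zeros with $0<\lambda<1$ form the preimage of $a$ under $x+\lambda G(x)/(1-\lambda)$. Let $a$ be a regular value of this map. The only zero with $\lambda=0$ is $(0,a)$, where $\nabla_x\rho_a=I$. So $\gamma_a$ is a connected one-manifold with exactly one boundary point, and it is closed in $[0,1)\times\mathbb R^n$. It is therefore a half-line that eventually leaves every compact subset of that set. It cannot meet $\|x\|=R$, where $x^\top\rho_a>0$. The remaining claims follow. □

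We call the projection of $\gamma_a$ to $x$-space its *trace*. Expectations refer to $a$ uniformly distributed in $D$, and may be read as upper integrals.

### 2.3 Area and Coarea Formulas

Let $\mathcal H^j$ be Hausdorff measure. We use three standard facts about $C^1$ maps [10]. First, if $\Phi$ maps an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$ and $w\ge0$ is Borel, then
$$\int_{\mathbb R^n}\int_{\Phi^{-1}(a)}w\,d\mathcal H^1\,da=\int w\,\sigma_1(\nabla\Phi)\cdots\sigma_n(\nabla\Phi). \tag{2}$$
Second, for $f:\mathbb R^j\to\mathbb R^j$ and Borel $U$, we have $\int_U|\det\nabla f|=\int\#(U\cap f^{-1}(b))\,db$. Third, the $\mathcal H^n$ measure of the graph of a map $f$ over $U\subset\mathbb R^n$ is comparable to $\int_U\sum_{j\ge0}\Delta_j(\nabla f)$.

## 3 Finite Arc Length

**Theorem 3.1** *Let $G$ satisfy Assumption 2.1. For almost every $a\in D$ the following holds. Suppose that $\gamma_a$ accumulates at $(1,\bar x)$, let $k:=n-\operatorname{rank}\nabla G(\bar x)$, and suppose that one of these conditions is satisfied:*

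*(a) $k\le1$;*

*(b) $\|G(x)\|\ge c\operatorname{dist}(x,S)^m$ near $\bar x$, where $0<m<2$;*

*(c) near $\bar x$, $G$ is $C^{r-1,1}$ and $\|G(x)\|\ge c\|x-\bar x\|^m$, where $m>0$ and $m(k-1)<rk$.*

*Then $\gamma_a$ has finite length and converges to $(1,\bar x)$.*

The finite length statement of [7] is the case $k=0$. Conditions (a) and (b) allow nonisolated zeros.

### 3.1 The Direction Map

Off $S$, put $\hat G:=G/\|G\|$. For a Borel set $U$, define
$$\mathcal A(G,U):=\mathcal H^n\{(x,\hat G(x)) : x\in U\setminus S\}.$$
The matrix $\nabla\hat G=(I-\hat G\hat G^\top)\nabla G/\|G\|$ has rank less than $n$. The $j$-volume spanned by $j$ vectors after projecting out $\hat G$ equals the $(j+1)$-volume spanned by those vectors together with $\hat G$. By the Cauchy–Binet formula,
$$\Delta_j(\nabla\hat G)\le C\,\frac{\Delta^*_{j+1}[G,\nabla G]}{\|G\|^{j+1}}\le C\,\frac{\Delta_j(\nabla G)}{\|G\|^j},\qquad 0\le j<n, \tag{3}$$
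where $\Delta^*$ counts only the minors that use the first column.

**Lemma 3.2** *Let $G$ satisfy Assumption 2.1.*

1. *The expected length of the part of the trace lying in $U$ is at most $C\mathcal A(G,U)$.*
2. *For almost every $a$, if $\gamma_a$ accumulates at $(1,\bar x)$ and $\mathcal A(G,U)<\infty$ for some neighborhood $U$ of $\bar x$, then $\gamma_a$ has finite length and converges to $(1,\bar x)$.*

**Proof** If $G(a)=0$, then $\gamma_a=[0,1)\times\{a\}$ and there is nothing to prove. Otherwise, on $\gamma_a$,
$$\lambda=\frac{\|a-x\|}{\|a-x\|+\|G(x)\|}. \tag{4}$$
This is a Lipschitz function of $x\in\bar D$. So the trace is an injective curve, and $\gamma_a$ has finite length if the trace does.

At a point $x\ne a$ of the trace, $a-x$ is a positive multiple of $G(x)$. Hence $x$ is the projection of a point of $\Psi^{-1}(a)$, where
$$\Psi(s,x):=x+s\hat G(x),\qquad 0<s<2R.$$
The $n\times n$ minors of $\nabla\Psi=[\hat G,\ I+s\nabla\hat G]$ are bounded by $C\sum_j\Delta_j(\nabla\hat G)$. Projection does not increase length, so (2) gives part 1.

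The union of all open sets with $\mathcal A(G,U)<\infty$ is the union of countably many of them. For almost every $a$, the trace has finite length in each of these. Let $U$ be one that contains $\bar x$, and take any ball about $\bar x$ inside $U$. If the trace left this ball at arbitrarily late times, it would cross a fixed spherical shell in $U$ infinitely often, which is impossible. So the trace converges to $\bar x$, and a tail of it has finite length. The rest is a compact $C^1$ arc. □

**Lemma 3.3** *Let $f:\mathbb R^k\to\mathbb R^k$ be $C^{r-1,1}$, let $K>0$ and $0<\delta\le1$, and let $Q$ be a coordinate cube of side $\delta^{1/r}$. For $0\le j\le k$,*
$$\int_{Q\cap\{\|f\|\le K\delta\}}\Delta_j(\nabla f)\le C\,\delta^{\,j+(k-j)/r},$$
*where $C$ depends only on $k$, $r$, $K$ and the Lipschitz constant on $Q$ of the derivatives of order $r-1$.*

**Proof** Put $h:=\delta^{1/r}$, and let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at the center of $Q$. On $Q$ we have $\|f-P\|\le C\delta$ and $\|\nabla f-\nabla P\|\le C\delta/h$. Therefore $\|P\|\le C\delta$ on the domain of integration, and
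$$\Delta_j(\nabla f)\le C\sum_{i=0}^j(\delta/h)^{j-i}\Delta_i(\nabla P).$$
Consider an $i\times i$ minor of $\nabla P$, $i\ge1$, with rows $I$ and columns $J$. Freezing the variables outside $J$ makes $P_I$ a polynomial map of $\mathbb R^i$ to itself. By Bézout's theorem, each value has at most $(r-1)^i$ preimages at which the minor is nonzero. By the area formula, the absolute value of the minor has integral at most $C\delta^i$ over the part of the slice where $\|P\|\le C\delta$. Integration over the frozen variables gives $C\delta^ih^{k-i}$, a bound that also holds for $i=0$. Each term of the sum thus contributes at most $C\delta^jh^{k-j}$. □

A ball $B_t$ of radius $t\ge\delta^{1/r}$ is covered by $Ct^k\delta^{-k/r}$ such cubes. For balls within a fixed bounded set, we obtain
$$\int_{B_t\cap\{\delta/2<\|f\|\le\delta\}}\frac{\Delta_j(\nabla f)}{\|f\|^j}\le C\,t^k\,\delta^{-j/r}. \tag{5}$$

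The next lemma uses the Lyapunov–Schmidt reduction to discard the nonsingular directions.

**Lemma 3.4** *Let $G$ be $C^{r-1,1}$ near a zero $\bar x$ of corank $k$. For $(y,z)\in\mathbb R^{n-k}\times\mathbb R^k$ near $0$ we can write*
$$G(\varphi(y,z))=M(y,z)\begin{pmatrix}y\\ g(z)\end{pmatrix}, \tag{6}$$
*where $\varphi$ is a local diffeomorphism with $\varphi(0)=\bar x$, $M$ is a Lipschitz field of invertible matrices, and $g:\mathbb R^k\to\mathbb R^k$ is $C^{r-1,1}$ with $g(0)=0$ and $\nabla g(0)=0$. For each small $t_0>0$, the point $\bar x$ has a neighborhood $U$ with*
$$\mathcal A(G,U)\le C+C\sum_{j=1}^{k-1}\int_{\{\|z\|<t_0,\ g\ne0\}}\frac{\Delta_j(\nabla g)}{\|g\|^j}\,dz. \tag{7}$$

**Proof** Put $p:=n-k$. After an affine change of variables and a linear change in the range, $\bar x=0$ and $\nabla G(0)=\operatorname{diag}(I_p,0)$. Take as coordinates $y$ the first $p$ components of $G$, and as $z$ the last $k$ variables. Then $G$ becomes $(y,f(y,z))$, where $f$ is $C^{r-1,1}$ and $\nabla f(0)=0$. Put $g(z):=f(0,z)$ near $0$, and extend $g$ by a cutoff. We have $f=g+By$, where $B:=\int_0^1\nabla_yf(sy,z)\,ds$ is Lipschitz. This gives (6).

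Let $E:=(y,g(z))$ and $W:=\{\|y\|<t_0,\ \|z\|<t_0\}$, with $t_0$ so small that $\|E\|\le1$ on $W$. The map
$$(w,\xi)\mapsto\big(\varphi(w),\ M(w)\xi/\|M(w)\xi\|\big),\qquad w\in W,\ \|\xi\|=1,$$
is Lipschitz and carries the graph of $\hat E$ onto that of $\hat G$. So it suffices to bound $\mathcal A(E,W)$.

We use the first inequality in (3). Take a minor of $[E,\nabla E]$ that uses the first column, $i$ of the first $p$ rows, and $j$ of the last $k$ rows. Expand it along the first column. Since $\nabla E=\operatorname{diag}(I_p,\nabla g)$, its absolute value is at most $C\|y\|\Delta_j+C\|g\|\Delta_{j-1}$, where $\Delta_j:=\Delta_j(\nabla g)$ and $\Delta_{-1}:=0$. In (3) it is divided by $\|E\|^{i+j}\ge\|E\|^{p+j}$. Hence the integrand for $\mathcal A(E,W)$ is at most a constant times
$$\sum_{j=0}^{k}\frac{\|y\|\,\Delta_j}{\|E\|^{p+j}}+\sum_{j=0}^{k-1}\frac{\|g\|\,\Delta_j}{\|E\|^{p+j+1}}.$$
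If $p=0$, the first sum vanishes and (7) follows. Let $p\ge1$.

The term $j=0$ of the first sum is at most $\|y\|^{1-p}$, which is integrable. All other terms vanish almost everywhere on $\{g=0\}$, because $\nabla g=0$ almost everywhere on that set. Where $g\ne0$, we integrate in $y$ using
$$\int_{\mathbb R^p}\|E\|^{-p-s}\,dy=C_s\|g\|^{-s}\qquad(s>0).$$
The second sum then gives at most the right side of (7). A term $j\ge2$ of the first sum gives at most $C\Delta_j\|g\|^{1-j}\le C\Delta_{j-1}\|g\|^{1-j}$, which also appears in (7). The term $j=1$ is at most $\Delta_1\|E\|^{-p-1/4}$, and gives $C\Delta_1\|g\|^{-1/4}$. By (5) with $r=2$ and $t=1$, its integral over $\{\delta/2<\|g\|\le\delta\}$ is at most $C\delta^{1/4}$. This is summable over $\delta=1,\frac12,\frac14,\dots$ □

**Proof of Theorem 3.1** By Lemma 3.2, it suffices to show that the right side of (7) is finite for small $t_0$. In case (a) the sum is empty.

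In case (b) we show that $g$ vanishes near $0$. For $m=1$ this is essentially the result of Behling and Iusem [5] that a Lipschitz error bound makes the zero set a manifold on which the rank is constant. Let $d(z):=\operatorname{dist}(z,g^{-1}(0))$. By (6), for small $z$,
$$c\,d(z)^m\le\|g(z)\|\le C\|z\|^2. \tag{8}$$

Suppose that $s,t>0$ are small and $d\le s$ on $\{\|z\|\le t\}$. Let $\|z\|\le t-2s$. For each unit vector $e$ there is a zero $z'$ of $g$ within $s$ of $z+2se$. It satisfies $\|z'-z\|\le3s$ and $e^\top(z'-z)>0$. By separation, $z$ is a convex combination of zeros within distance $3s$ of it. Expand $g$ about $z$ at these zeros and average. The linear terms cancel, so $\|g(z)\|\le Cs^2$. Since $m<2$, (8) gives $d(z)\le Cs^{2/m}\le s/2$.

Thus $d\le s/2$ on $\{\|z\|\le t-2s\}$. Repeating the argument shows that $d=0$ on $\{\|z\|\le t-4s\}$. By (8) we may start with $s=t/5$ when $t$ is small. So $g$ vanishes near $0$, and the integrals in (7) are zero.

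In case (c) we may increase $m$ so that $m\ge r$, while keeping $m(k-1)<rk$. By (6), $\|g(z)\|\ge c\|z\|^m$ for $\|z\|<t_0$. So the points of this ball with $\|g\|\le\delta$ lie in a ball of radius $C\delta^{1/m}$. By (5), the set $\{\delta/2<\|g\|\le\delta\}$ contributes at most $C\delta^{k/m-(k-1)/r}$ to (7). The exponent is positive, so the sum over dyadic $\delta$ converges. □

With no condition on the zeros, the same estimates limit how fast the length can grow.

**Theorem 3.5** *Let $G$ be $C^{r-1,1}$ and satisfy Assumption 2.1. As $\epsilon\downarrow0$, the expected length of the trace, up to its first point with $\|G\|\le\epsilon$, is $O(\epsilon^{-(n-1)/r})$.*

**Proof** Apply Lemma 3.2 to $U=D\cap\{\|G\|>\epsilon\}$. By (3) and (5),
$$\mathcal A(G,U)\le C+C\sum_{j=1}^{n-1}\sum_\delta\delta^{-j/r},$$
where $\delta$ runs over the powers of $\frac12$ in $[\epsilon,1]$. □

### 3.2 Sharpness

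None of the limits in Theorem 3.1 can be relaxed, even for the maps $H_\mu$ used in [7].

**Theorem 3.6** *Let $r\ge2$ and $\mu>0$. In each of the following cases there are a bounded box and a $C^r$ map $F$ such that $G=H_\mu$ has the stated properties, and yet $\gamma_a$ converges to $(1,0)$ with infinite length for almost every $a$ in a nonempty open set.*

1. *$2\le k\le n$, $\nabla G(0)$ has corank $k$, and $\|G(x)\|\ge c\|x\|^{rk/(k-1)}$ near $0$.*
2. *$n\ge3$, and $\|G(x)\|\ge\operatorname{dist}(x,S)^2$ near $0$.*

*Moreover, for $n\ge2$ the exponent $(n-1)/r$ in Theorem 3.5 cannot be lowered.*

In the construction each coordinate forces the next to oscillate, as in Nesterov's Chebyshev–Rosenbrock functions (see [12]).

**Proof** Fix $\kappa>0$, and put
$$m:=r(1+\kappa),\qquad \eta:=\frac1{2\sqrt k},\qquad \nu(t):=\big(t\log(1/t)\big)^{-\kappa}.$$
On $(0,\frac14]$ the function $\nu$ is decreasing and at least $1$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $t\le\frac18$ and to $0$ for $t\ge\frac14$. For $z\in\mathbb R^k$ with $t:=\|z\|>0$, define
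$$Y_i(z):=z_i-\eta\,\chi(t)\,t\sin\big(\nu(t)z_{i+1}/t\big)\quad(i<k),\qquad Y_k(z):=z_k,$$
$$g(z):=\big(\chi(t)t^{m-1}+1-\chi(t)\big)Y(z),\qquad g(0):=0.$$
Here the sine term is read as zero for $t\ge\frac14$. Since $\|Y(z)-z\|\le t/2$, we have $z^\top g(z)>0$ for $z\ne0$, and $\|g(z)\|\ge t^m/2$ near $0$.

The derivatives of $g$ of order $j\le r$ are $O(t^m(\nu(t)/t)^j)$, hence $O((\log(1/t))^{-\kappa r})$, as $t\to0$. So $g$ is $C^r$ and $\nabla g(0)=0$. The map $G(y,z):=(y,g(z))$ on $\mathbb R^{n-k}\times\mathbb R^k$ satisfies Assumption 2.1 with $R=1$. Its only zero is $0$, with corank $k$ and growth of order $m$. Since $G(x)-x$ is bounded, Proposition 2.2 gives $G=H_\mu$ for a large box.

Take $a=(a',b)\in D$ as in Proposition 2.3, with $|b_i|<\eta b_k/4$ for all $i<k$. The trace tends to $0$, and after its starting point $Y(z)$ is a positive multiple of $b-z$. When $t$ is small, this implies $z_k>0$ and $|Y_i(z)|\le\eta z_k/2$ for $i<k$. Writing $e:=z/t$ and $\theta_i:=\nu(t)e_i$, we get
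$$|e_i-\eta\sin\theta_{i+1}|\le\eta/2\qquad(i<k). \tag{9}$$
In particular $|e_i|\le3\eta/2$ for $i<k$, and so $e_k\ge\frac12$.

Fix $\beta\in(0,1)$ with $\beta^{-\kappa}>4$. Let $t_0$ be small and $\nu_0:=\nu(t_0)$, so that $\nu(\beta t_0)\ge4\nu_0$. Consider the arc of the trace that ends on first reaching $t=\beta t_0$ and begins at the last earlier point with $t=t_0$. On it $\nu(t)\ge\nu_0$, and $\theta_k$ passes from at most $\nu_0$ to at least $2\nu_0$.

Suppose that $\theta_{i+1}$ changes by at least $\eta\nu_0$ between the ends of some subarc. For large $\nu_0$, that subarc contains at least $\eta\nu_0/4$ nonoverlapping pieces along which $\theta_{i+1}$ passes between consecutive odd multiples of $\pi/2$. By (9), $e_i\ge\eta/2$ at one end of each piece and $e_i\le-\eta/2$ at the other. So across each piece $\theta_i$ changes by at least $\eta\nu_0$, and $z_i$ by at least $\eta\beta t_0$. Applying this for $i=k-1,\dots,1$ shows that the arc has length at least
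$$\eta\beta t_0\,(\eta\nu_0/4)^{k-1}. \tag{10}$$
For $\kappa=1/(k-1)$ we have $m=rk/(k-1)$, and (10) equals $c/\log(1/t_0)$. The sum over $t_0=\beta^j$ diverges. This proves case 1.

For case 2, take this example with $k=2$ and multiply it by the scalar $\chi(\|x\|)y_1+1-\chi(\|x\|)$. The product $\tilde G$ equals $G$ for $\|x\|\ge\frac14$, so it is again of the form $H_\mu$. Near $0$ it vanishes exactly on $\{y_1=0\}$, and $\|\tilde G\|\ge y_1^2$. If $a_1'>0$, then $y_1=(1-\lambda)a_1'>0$ along the curve of $G$, so the scalar is positive there. By (4), the curve of $\tilde G$ has the same trace.

Finally, take $k=n$ and any $\kappa$. If $t_0$ is a suitable constant times $\epsilon^{1/m}$, the arc above is completed before $\|G\|$ falls to $\epsilon$. Up to a logarithmic factor, (10) is then of order $\epsilon^{-\alpha}$, where
$$\alpha=\frac{(n-1)\kappa-1}{r(1+\kappa)}.$$
This tends to $(n-1)/r$ as $\kappa\to\infty$. □

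## 4 Implementation

### 4.1 Following the Curve

We now remove the assumption of successful tracking. Substitute $\lambda=1-\omega^2$, write $v=(\omega,x)$, and regard $\gamma_a$ as a zero curve of
$$\tilde\rho(v):=(1-\omega^2)G(x)+\omega^2(x-a)$$
with $0<\omega\le1$. Let $\Lambda\ge1$ be a Lipschitz constant for $\nabla\tilde\rho$ on $V:=[0,2]\times\{\|x\|\le R+1\}$, valid for all $a\in D$. The function
$$h(v):=\min\{\sigma_n(\nabla\tilde\rho(v)),\ \omega\}/\Lambda$$
is 1-Lipschitz on $V$.

Where $h>0$, let $T(v)$ be the unit vector in the kernel of $\nabla\tilde\rho(v)$ for which $\det[\nabla\tilde\rho(v)^\top,T(v)]$ has a fixed sign. We choose the sign so that $T(1,a)$ points toward decreasing $\omega$. Then $T$ is the forward tangent all along $\gamma_a$. Figure 1 gives an Euler–Newton method of the usual kind [2], with step size set by $h$. The symbol $\dagger$ denotes the pseudoinverse.

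**Figure 1: Curve Tracking Method**

> Step 1 [Initialization] Given $\epsilon\in(0,1)$, draw $a$ uniformly from $D$ and set $v=(1,a)$.
>
> Step 2 [Termination check] If $\|G(x)\|\le\epsilon$, return $x$.
>
> Step 3 [Update] Replace $v$ by $v^+:=v+\frac1{10}h(v)T(v)-\nabla\tilde\rho(v)^\dagger\tilde\rho(v)$ and go to Step 2.

Call $v$ *close* if $h(v)>0$, $\|\tilde\rho(v)\|\le\Lambda h(v)^2/100$, and there is a point $w(v)\in\gamma_a$ with $w(v)-v\perp T(v)$ and $\|w(v)-v\|\le h(v)/80$. The starting point is close.

**Lemma 4.1** *Let $a$ be as in Proposition 2.3. If $v$ is close, then so is $v^+$, and $w(v^+)$ comes after $w(v)$ on $\gamma_a$. The arc between them has length at least $h(v)/12$ and stays within $h(v)/2$ of $v$.*

**Proof** Write $h,T,J$ for $h(v),T(v),\nabla\tilde\rho(v)$. Then $\|J^\dagger\|\le1/(\Lambda h)$ and $h\le\omega\le80/79$. So the ball of radius $h/2$ about $v$ lies in $V$. It contains the cylinder
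$$Z:=\{v+\xi T+y:\ |\xi|\le h/4,\ y\perp T,\ \|y\|\le h/4\},$$
on which $\|J^\dagger(\nabla\tilde\rho-J)\|\le\frac12$. For fixed $\xi$, the map $y\mapsto y-J^\dagger\tilde\rho(v+\xi T+y)$ is therefore a contraction. Its values are orthogonal to $T$ and have norm at most
$$\frac h{100}+\frac{\xi^2+\|y\|^2}{2h}<\frac h4.$$
Hence the zeros of $\tilde\rho$ in $Z$ form one $C^1$ graph $y(\xi)$. At $\xi=0$ we get $\|y(0)\|\le h/100+\|y(0)\|/8$, so $\|y(0)\|\le h/80$. This zero is $w(v)$.

The contraction estimate also shows that $\det[\nabla\tilde\rho^\top,T]$ does not vanish on $Z$. Thus $T(v')^\top T>0$ for $v'\in Z$, and $\gamma_a$ runs along the graph with $\xi$ increasing. Since $\omega\to0$ on $\gamma_a$, it must leave $Z$, so it covers the whole part $0\le\xi\le h/4$.

Next, $\|v^+-v\|^2\le0.0101h^2$, so $0.899h\le h(v^+)\le1.101h$. Since $\tilde\rho(v)+J(v^+-v)=0$,
$$\|\tilde\rho(v^+)\|\le0.00505\,\Lambda h^2\le\Lambda h(v^+)^2/100.$$
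The cylinder belonging to $v^+$ also lies within $h/2$ of $v$. The contraction argument at $v^+$ gives a zero $w^+$ with $w^+-v^+\perp T(v^+)$ and $\|w^+-v^+\|\le h(v^+)/80\le0.014h$. This zero lies in $Z$ and has $\xi\ge0.086h>h/12$. So it lies on $\gamma_a$ after $w(v)$, and all the claims follow. □

Put $K:=2R+1+\max_{\|x\|\le R+1}\|G(x)\|$. Let $N(\omega)$ be the least number of coordinate cubes of side $\omega$ that cover $\{x\in D:\|G(x)\|\le K\omega^2\}$.

**Theorem 4.2** *Under Assumption 2.1 and in exact arithmetic, the method of Figure 1 terminates with probability one. Its expected number of steps is at most*
$$C\int_{c\sqrt\epsilon}^1N(\omega)\,\frac{d\omega}{\omega}.$$
*As $\epsilon\downarrow0$, this is $O(\epsilon^{-k/2})$ if $k\ge1$ bounds the corank of all zeros in $\bar D$. It is $O(\log(1/\epsilon))$ if $\|G(x)\|\ge c\|x-\bar x\|^2$ near each zero $\bar x\in\bar D$.*

**Proof** We have $G=\tilde\rho+\omega^2(G-x+a)$. So $\|G\|\le K\omega^2$ at zeros of $\tilde\rho$ in $V$, and $\|G\|\le(K+1)\omega^2$ at close points. Step 3 is therefore executed only when $\omega^2>\epsilon/(K+1)$. On the arc given by Lemma 4.1 we then have $\omega\ge c\sqrt\epsilon$ and $h\le\frac32h(v)$. These arcs do not overlap, so the number of steps is at most
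$$18\int_{\gamma_a\cap\{\omega\ge c\sqrt\epsilon\}}\frac{d\mathcal H^1}{h}. \tag{11}$$

Let $f_\omega(x):=(1-\omega^2)G(x)+\omega^2x$ and $\Phi(\omega,x):=f_\omega(x)/\omega^2$. Then $\gamma_a\subset\Phi^{-1}(a)$, and on $\Phi^{-1}(a)$,
$$J:=\omega^2\nabla\Phi=\nabla\tilde\rho=[\,2\omega(x-a-G),\ \nabla f_\omega\,].$$
For $x,a\in D$ the first column has norm at most $2K\omega$. Hence, where $h>0$,
$$\frac{\sigma_1(J)\cdots\sigma_n(J)}{h}\le\Lambda\Big(\Delta_{n-1}(J)+\frac{\Delta_n(J)}{\omega}\Big)\le C\sum_{j=0}^n\omega^{n-1-j}\Delta_j(\nabla f_\omega).$$
By (2), the expectation of (11) is at most
$$C\int_{c\sqrt\epsilon}^1\sum_{j=0}^n\omega^{-n-1-j}\int_{D\cap\{\|f_\omega\|<R\omega^2\}}\Delta_j(\nabla f_\omega)\,dx\,d\omega.$$
The inner domain is covered by $N(\omega)$ cubes of side $\omega$. Lemma 3.3, with $r=2$ and $\delta=\omega^2$, bounds the inner integral by $CN(\omega)\omega^{n+j}$, uniformly in $\omega$. This proves the estimate, which is finite because $N(\omega)\le C\omega^{-n}$.

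For the special cases, cover $S\cap\bar D$ by finitely many small neighborhoods. For small $\omega$ they contain the set defining $N(\omega)$. In the coordinates (6) this set satisfies $\|y\|\le C\omega^2$, so $N(\omega)\le C\omega^{-k}$. Under quadratic growth there are finitely many zeros, and the set lies within $C\omega$ of them, so $N$ is bounded. □

By [7, Theorem 3.1], Billups's algorithm either meets its tolerance or fails during a call to the homotopy method. Suppose that each call applies Figure 1 to $H_\mu$ with a new random point. Then for $C^{1,1}$ problems on bounded boxes, failure has probability zero.

### 4.2 Exact Solutions of the MCP

Zeros of $H_\mu$ solve the MCP only approximately. Differentiable exact reformulations are typically singular at degenerate solutions, but our results allow this. We use the substitution by squared positive parts found in Garcia and Zangwill [11].

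Scale the variables so that $\mathbb B=[-1,1]^n$. Put $p(s):=(3s-s^3)/2$ for $|s|\le1$ and $p(s):=\operatorname{sign}s$ otherwise. Put $q(s):=(\operatorname{sign}s)\max\{|s|-1,0\}^2$. Applying both functions componentwise, define
$$G(z):=F(p(z))+q(z). \tag{12}$$

**Corollary 4.3** *Let $F$ be $C^{r-1,1}$. Then (12) satisfies Assumption 2.1, and for almost every $a$ each accumulation point $(1,\bar z)$ of $\gamma_a$ gives a solution $\bar x=p(\bar z)$ of MCP$(F,\mathbb B)$. For almost every $a$, the curve has finite length if, for such an $\bar x$,*
$$\operatorname{res}(x)\ge c\|x-\bar x\|^m\quad\text{for }x\in\mathbb B\text{ near }\bar x, \tag{13}$$
*where $m\ge1$ and $2m(n-1)<rn$. If every solution satisfies (13) with $m=1$, then Figure 1 yields a point of $\mathbb B$ with residual at most $\epsilon$ in $O(\log(1/\epsilon))$ expected steps.*

Strict complementarity is not required. The value $m=1$ is always allowed, and every $m\ge1$ is allowed if $F$ is $C^\infty$.

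**Proof** The functions $p$ and $q$ are $C^{1,1}$, $F\circ p$ is bounded, and $z^\top q(z)$ grows cubically. So Assumption 2.1 holds. At $x=p(z)$ we have $\operatorname{mid}(x-l,x-u,-q(z))=0$. Since mid is 1-Lipschitz in its last argument, $\operatorname{res}(p(z))\le\|G(z)\|$.

Assume (13). Near $\bar z$ we get $\|p(z)-p(\bar z)\|\le C\|G(z)\|^{1/m}$, and (12) gives the same bound for $\|q(z)-q(\bar z)\|$. Since $(p+q)'(s)\ge\big||s|-1\big|$,
$$\|(p+q)(z)-(p+q)(\bar z)\|\ge c\|z-\bar z\|^2.$$
Hence $\|G(z)\|\ge c\|z-\bar z\|^{2m}$. The last claim now follows from Theorem 4.2.

For finite length, note that on each of the $3^n$ cells cut out by the hyperplanes $z_i=\pm1$, $G$ agrees with a $C^{r-1,1}$ map defined on $\mathbb R^n$. Put $m':=\max\{2m,r\}$, and apply (5) to each of these maps on a ball of radius $C\delta^{1/m'}$ about $\bar z$. By (3), a neighborhood $U$ of $\bar z$ satisfies
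$$\mathcal A(G,U)\le C+C\sum_{\delta=1,1/2,\dots}\delta^{\,n/m'-(n-1)/r}<\infty.$$
Lemma 3.2 completes the proof. □

## 5 Conclusions

For almost every starting point, the zero curve has finite length under conditions well short of nonsingularity. The exact limits are corank one when nothing else is assumed, order $2$ for error bounds to a general solution set in dimension at least three, and order $rk/(k-1)$ for isolated zeros of corank $k\ge2$ of $C^r$ maps. These limits are sharp over the respective classes of maps; they are not necessary conditions for an individual map.

Even when its length is infinite, the curve can almost surely be followed to any positive tolerance in finitely many steps. That guarantee assumes exact arithmetic and known values of $R$ and $\Lambda$, and its constants may grow rapidly with $n$. The step rule is conservative, and we have not tested it numerically.
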